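# Global convergence and failure of the EM algorithm for two Gaussians with small overlap and unknown covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm is widely believed to find the true parameters of a Gaussian mixture whenever the components overlap little. We examine this belief for two components, with the weights, the means and both covariance matrices estimated freely. Suppose that the true mixture is univariate with comparable variances, or has a common covariance matrix in any dimension, and that its weights are bounded below. We prove that, below an overlap threshold independent of the dimension, the true parameter is the only local maximum of the population likelihood. If the mixture also has nonzero skewness, population EM converges to it from almost every initial value. For a common covariance, this covers all unequal weights. For general covariances the belief is false: in every dimension $d\ge3$, two nearly spherical Gaussians with arbitrarily small overlap can give EM an attracting fixed point that cuts both of them in half. For a fixed initial value, both convergence results carry over to large samples.

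*Keywords:* EM algorithm; Gaussian mixture; Overlap measure; Global convergence; Spurious local maximum

## 1. Introduction

The expectation-maximization (EM) algorithm [1] is the standard way to fit a Gaussian mixture. Its classical theory [2] concerns convergence to stationary points and does not say which one is reached. Xu and Jordan [3] and Ma et al. [4] related its local speed to the overlap of the components. Ma and Fu [5] then proved that, for small overlap and large samples, EM is a contraction near the consistent solution. They were motivated by a stronger, empirical claim: once the overlap is small enough, EM seems always to converge correctly.

Much has been learned about this claim since. Large local basins are known for separated spherical components [6,7]. Global convergence holds for two Gaussians with a known covariance in the symmetric settings of [8–10]. Recent global results treat univariate mixtures with free weights [11] and over-parameterized gradient EM with known covariances [12]. In the other direction, Jin et al. [13] found bad local maxima for three or more separated spherical components, and further failures occur in high dimension [14].

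To our knowledge, however, none of these global results covers the usual algorithm, in which each component estimates its own covariance matrix. Even for two components, this algorithm has quadratic decision boundaries. A component may also lose its weight while shrinking or drifting to infinity, so the iterates need not stay in a compact set.

In this paper we show that, for two components, the claim depends on the true covariances. Assume that the true weights are bounded below, the covariances are comparable and the overlap is small. For univariate mixtures, and for mixtures with a common true covariance, we find all fixed points of population EM (Theorem 1). When such a mixture is skewed, we prove convergence to the truth from almost every initial value (Theorem 2). The algorithm is not modified, and no bound is imposed on its iterates. In dimension three or more, an arbitrarily small difference between the covariances can create a spurious attractor that survives as the overlap tends to zero (Theorem 3).

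Several of our tools have precedents. Chen et al. [15] use integration by parts to confine stationary means to the span of the true means when the covariances are known. Kalai et al. [16] count zeros of differences of mixtures by Gaussian smoothing. Zhang et al. [17] study EM near a vanishing weight, and Lee et al. [18] prove that gradient descent avoids strict saddles. We need such an avoidance result for a non-compact set of degenerate states.

Section 2 contains definitions and lemmas. The convergence theorems are proved in Section 3 and the counterexample in Section 4. Section 5 concludes.

## 2. Gaussian mixture, definitions and lemmas

We fit the density
$$q=g_1+g_2,\qquad g_j=\alpha_j\phi_j,\qquad \phi_j=N(m_j,\Sigma_j)$$
on $\mathbb R^d$. The parameter $\Theta$ consists of positive weights with sum one, means, and positive definite covariances. The data have density $p$, given by a parameter $\Theta^*$ with distinct components. Statements about $\Theta^*$ are understood up to exchanging the labels.

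Let $h_j=g_j/q$, and let $\mathcal Q$ be the space of polynomials of degree at most two. The population EM step $\Theta'=M(\Theta)$ is defined by
$$\int g_j'\,k=\int h_j\,k\,p\qquad(k\in\mathcal Q,\ j=1,2).\tag{1}$$
Thus $\alpha'_j=\int h_jp$, and $\phi_j'$ has the mean and covariance of $Q_j=h_jp/\alpha_j'$. The sample step $M_N$ replaces $p$ by the empirical distribution of $N$ independent observations.

EM is affinely equivariant, so unless stated otherwise $p$ has mean $0$ and covariance $I$. We write $\gamma$ for the standard normal density in any dimension and put
$$\ell(\Theta)=\int p\log(q/\gamma).$$
A parameter with $\phi_1=\phi_2=\gamma$ is called *merged*. It is a fixed point with $\ell=0$.

The overlap of [4,5] is $e(\Theta^*)=\int h_1h_2\,p$, evaluated at $\Theta^*$. For fixed $\alpha_0,\beta>0$ we use two conditions, both implied by those of [5]:

- **(C1)** $\alpha_1^*,\alpha_2^*\ge\alpha_0$.
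- **(C2)** $\beta\Sigma_1^*\preceq\Sigma_2^*\preceq\beta^{-1}\Sigma_1^*$.

**Definition 1.** The true mixture is *aligned* if $m_1^*\ne m_2^*$ and $\Sigma_1^*-\Sigma_2^*$ is a multiple of $(m_1^*-m_2^*)(m_1^*-m_2^*)^T$.

This includes all univariate mixtures and all common-covariance mixtures with distinct means. In suitable coordinates $X=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, an aligned mixture is $p=\bar p(x)\gamma(y)$, with $\bar p$ a univariate mixture. We put $\rho(x)=\bar p(x)/\gamma(x)$ and denote the third and fourth cumulants of $\bar p$ by $\kappa_3,\kappa_4$.

**Definition 2.** An aligned mixture is *skewed* if $\kappa_3\neq0$. For a common covariance this means $\alpha_1^*\ne\alpha_2^*$.

We represent a tangent vector by $f=(f_1,f_2)$, where $f_j=d\log g_j\in\mathcal Q$.

**Definition 3.** A fixed point is *stable* if every nonzero tangent vector satisfies
$$\mathcal H(f):=\sum_j\int g_jf_j^2-\int h_1h_2(f_1-f_2)^2p>0 .$$

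**Lemma 1.**

(a) *Each step satisfies*
$$\ell(\Theta')-\ell(\Theta)\ge\sum_j\int g_j'\log(g_j'/g_j).\tag{2}$$

(b) *The vector $f'=DM(\Theta)f$ is determined by*
$$\int g_1'f_1'k=-\int g_2'f_2'k=\int h_1h_2(f_1-f_2)k\,p\qquad(k\in\mathcal Q).\tag{3}$$

(c) *A fixed point is stable if and only if $DM$ has spectral radius below one there. It is then an attracting strict local maximum. The point $\Theta^*$ is stable.*

(d) *Suppose $M^t(\Theta^{(0)})$ converges to a stable point $\bar\Theta$. Almost surely, for all large $N$, the sequence $M_N^t(\Theta^{(0)})$ converges to a point $\Theta^N$, and $\Theta^N\to\bar\Theta$.*

**Proof.** Jensen's inequality gives $\log(q'/q)\ge\sum_j h_j\log(g_j'/g_j)$, and (1) then gives (a). Differentiating (1) gives (b).

At a fixed point, (3) shows that $DM$ is self-adjoint and nonnegative for the form $\sum_j\int g_jf_j^2$. The form $\mathcal H$ represents both $I-DM$ and the negative Hessian of $\ell$. At $\Theta^*$ it equals $\int(h_1f_1+h_2f_2)^2p>0$. This proves (c).

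By the uniform law of large numbers, almost surely $M_N\to M$ in $C^1$ on compact sets. In a suitable norm, $M$ contracts a closed ball about $\bar\Theta$ into its interior, and the orbit enters that interior in finitely many steps. Both facts persist for $M_N$ when $N$ is large, which gives (d). ∎

We use the variation-diminishing property of the Gaussian kernel [19, Ch. 5]:

**(VD)** If $\mu\ne0$ is a finite signed measure or a bounded function on $\mathbb R$ and $v>0$, the number of real zeros of $\mu*N(0,v)$ is at most the number of sign changes of $\mu$.

Zeros are always counted with multiplicity.

**Lemma 2.**

(a) *Let $N_1\neq N_2$ be univariate normal densities with variances $v_1\le v_2$. A nonzero function $G=lN_1+kN_2$, with $\deg l\le1$ and $\deg k\le2$, has at most four zeros.*

(b) *Let $p,q$ be univariate two-component mixtures. If no variance of $q$ is smaller than a variance of $p$, then $p-q$ has at most four sign changes.*

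**Proof.** (a) If $v_1=v_2$, apply Rolle's theorem three times to $G/N_2$.

Otherwise $G=\mu*N(0,v_1)$, where $\mu=\tilde k\tilde N+c_0\delta_m+c_1\delta_m'$, with $\tilde k$ quadratic and $\tilde N$ normal. Approximate the singular part by one atom, or by two atoms of opposite signs with no sign change of $\tilde k$ between them. This adds at most two sign changes to those of $\tilde k$. By (VD) and a limit, $\mu*N(0,v_1/2)$ has at most four sign changes. Apply (VD) once more.

(b) Let $s_1\le s_2$ be the variances of $p$. The second weighted component of $p$, minus $q$, is the convolution of $N(0,s_2)$ with an atom minus a positive measure. That signed measure has at most two sign changes. Convolve it with $N(0,s_2-s_1)$, add the atom for the first component, and convolve with $N(0,s_1)$. Only the added atom can create sign changes, and it creates at most two. ∎

**Lemma 3.** *Suppose both components of $\bar p$ have variance below one.*

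(a) *The function $\rho$ has exactly three critical points: two maxima with $\rho>1$, and a minimum with $\rho<1$ and $\rho''>0$.*

(b) *Let $v>0$ and let $I$ be an interval. Suppose $\rho1_I-\lambda$ is orthogonal to all quadratics under $N(m,v)$. If $I=\mathbb R$ or $\lambda=1$, then $I=\mathbb R$, $\lambda=1$ and $(m,v)=(0,1)$.*

**Proof.** (a) The function $\rho$ is a positive combination of two distinct normal densities. By Lemma 2(a) and its signs at infinity, $\rho'$ has at most three zeros. On the other hand, $\rho-1$ is orthogonal to quadratics under $\gamma$, so it has at least three sign changes. It is negative at both ends, so it has at least four. This proves (a).

(b) Put $u_w=\rho*N(0,w)$ and $\tilde u_w=(\rho1_I)*N(0,w)$. The hypothesis says that $\tilde u_v-\lambda$ has a zero of order at least three at $m$. The same is true of $u_1-1$ at $0$.

Let $I=\mathbb R$. Each $u_w'$ has at most three zeros. If one is multiple, it is the only multiple zero and $u_w'$ has at most one sign change. By (VD), no larger $w$ then gives a multiple zero. Hence $(m,v)=(0,1)$, and $\lambda=1$.

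Now let $\lambda=1$ and suppose $I\ne\mathbb R$, so that $\tilde u_w<u_w$. By (a), $\rho1_I-1$ has at most four sign changes. For $0<w<v$, (VD) shows that $\tilde u_w-1$ has at most four zeros and at least three sign changes. It therefore has four simple zeros, and is positive on two intervals that vary continuously with $w$. As $w\uparrow v$, at least three consecutive zeros tend to $m$, because $\tilde u_v-1$ has at most one other zero. The same description applies to $u_w-1$ for $w<1$, with $0$ in place of $m$.

The interval $I$ must meet both components of $\{\rho>1\}$. Hence each positive interval of $u_w-1$ contains one of $\tilde u_w-1$. This holds for small $w$, and by continuity for all $w<\min(v,1)$.

If $v<1$, the middle zeros of $\tilde u_w-1$ therefore cannot meet as $w\uparrow v$, a contradiction. If $v\ge1$, a positive interval of $u_w-1$ shrinks to $0$ as $w\uparrow1$. This gives $\tilde u_1(0)\ge1=u_1(0)$, again a contradiction. ∎

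## 3. Main results

### 3.1. The fixed points

**Theorem 1.** *There is $e_0=e_0(\alpha_0,\beta)>0$, independent of $d$, with the following property. If $\Theta^*$ is aligned, satisfies (C1) and (C2), and has $e(\Theta^*)\le e_0$, then every fixed point of $M$ is either $\Theta^*$ or merged. Moreover, $\Theta^*$ is the only local maximum of $\ell$.*

**Proof.** *Step 1: reduction to one dimension.* Let $\Theta$ be a fixed point and put $V=\nabla_y\log(q/p)=\nabla_y\log q+y$. Then $\nabla_y\cdot(qV)=\sum_jk_jg_j$, with $k_j\in\mathcal Q$ and $\int k_jg_j=0$. By (1) and integration by parts,
$$0=\int\frac pq\,\nabla_y\cdot(qV)=\int p\,|V|^2 .$$
So $q$ is its $x$-marginal times $\gamma(y)$. By identifiability of Gaussian mixtures, each $\phi_j$ has the same product form. It remains to treat $d=1$.

*Step 2: any other fixed point has a narrow component.* Suppose $\phi_1\neq\phi_2$ and $q\ne p$, with fitted variances $v_1\le v_2$. By (1), $\int(p-q)G/q=0$ for every $G$ in the five-dimensional space of Lemma 2(a).

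Suppose $p-q$ has at most four sign changes. Choose $G\neq0$ with four prescribed zeros that include these points. If extra zeros are needed, send them to $+\infty$ and take a normalized limit. We obtain $G\ne0$ with $(p-q)G\ge0$, a contradiction. By Lemma 2(b), $v_1$ is therefore smaller than the larger true variance.

*Step 3: small overlap excludes this.* Suppose such fixed points exist along a sequence with $e(\Theta^*)\to0$. Rescale so that the true components are
$$\psi_1=N(0,s_1),\qquad\psi_2=N(R,s_2),\qquad \beta\le s_j\le1,$$
and $v_1\le1$. Then $R\to\infty$. After a reflection we may assume $m_1\le R/2$.

Since $Q_j$ has mean $m_j$ and variance $v_j$, Chebyshev's inequality gives $\int h_1\psi_2\to0$. In particular $\alpha_2\ge c$. We claim that $\xi=\int h_2\psi_1$ also tends to zero.

Suppose instead that $\xi\ge c$ along a subsequence. Then $cR^2\le v_2\le CR^2$ and $|m_2|\le CR$. Hence $g_2\le C/R$ and
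$$\frac{Q_1}{\phi_1}=\frac pq\le\frac p{g_2}\le CR\big(e^{-x^2/4}+e^{-(x-R)^2/4}\big).\tag{4}$$
Integration against $\phi_1$ gives $|m_1|\le C\sqrt{\log R}$. Write
$$\log(g_1/g_2)=L_*-\frac{u^2}{2w},\qquad u=x-x_0,\qquad \frac1w=\frac1{v_1}-\frac1{v_2}.$$
Then $w/v_1\to1$ and $|x_0-m_1|=w|m_1-m_2|/v_2\le Cv_1/R$. As $h_1$ is even in $u$,
$$m_1-x_0=E_{Q_1}\Big[|u|\tanh\Big(\tfrac12\log\frac{p(x_0+|u|)}{p(x_0-|u|)}\Big)\Big].\tag{5}$$

Let $A=C_1\sqrt{\log R}$ with $C_1$ large. By (4), $E_{Q_1}[u^2;|u|>A]\le v_1/R$, so $E_{Q_1}[u^2;|u|\le A]\ge v_1/2$. For $|u|\le A$, the argument of $\tanh$ is $-|u|(x_0/s_1+o(1))$, uniformly. If $|x_0|$ were bounded away from zero, (5) would give $|m_1-x_0|\ge cv_1/A$, contrary to the bound above. Thus $x_0\to0$ and $m_1\to0$.

It follows that $1=\int\phi_1h_2p/g_2\ge cR\inf h_2$, so $L_*\to\infty$. We have $h_1\ge1/2$ for $|u|\le U:=\sqrt{2wL_*}$. If $U$ stayed bounded, then $\alpha_1\ge cU$ and $Q_1\le C/U$. This would force $v_1\ge cU^2\ge cv_1L_*$, which is impossible. Hence $U\to\infty$ and $h_1\to1$ pointwise. This contradicts $\xi\ge c$ and proves the claim.

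Now $Q_j-\psi_j\to0$ in $L^1$ and $\alpha_j-\alpha_j^*\to0$. Consequently $v_j\ge s_j-o(1)$, and $m_1\to0$ because $v_1\le1$. Put $\theta=\xi+R^{-2}$. Since $E_{Q_2}(x-R)^2\le C\theta R^2$, we have $\phi_2\le Ce^{-c/\theta}$ on $|x|\le R/4$. Using $h_2\le(g_2/g_1)^{1/2}$ and $\int\psi_1\phi_1^{-1/2}\le C$, we obtain
$$\xi\le Ce^{-c/\theta}=o(\theta).$$
Hence $\theta\le2R^{-2}$ and $\xi\le Ce^{-cR^2}$. It follows that $m_2-R\to0$ and $v_2-s_2\to0$. The same estimate with the labels exchanged gives $\int h_1\psi_2\le Ce^{-cR^2}$, so $v_1-s_1\to0$.

Thus $\Theta-\Theta^*\to0$. On a ball of small fixed radius about $\Theta^*$, the same estimate gives $\int h_1h_2p\le Ce^{-cR^2}$. By (3) and Cauchy–Schwarz, $\|DM\|\le R^Ce^{-cR^2}$ there. For large $R$ the ball contains only one fixed point, a contradiction.

*Step 4: merged points are not local maxima.* Return to the standardized scale. Keep the weights $\alpha,1-\alpha$ and the total mean and variance fixed. Separate the two $x$-means by $\delta>0$ and the two $x$-variances by $b\delta^2$. With $\pi=\alpha(1-\alpha)$, the third and fourth cumulants of the fitted mixture are
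$$k_3=\pi(3b+1-2\alpha)\delta^3,\qquad k_4=\pi\big(3b^2+6(1-2\alpha)b+1-6\pi\big)\delta^4 .$$
The Hermite expansion of $q/\gamma$ gives
$$\ell=\kappa_3k_3/6+\kappa_4k_4/24+O(\delta^5).$$

If $\kappa_3\ne0$, a suitable $b$ makes $\ell>0$ for small $\delta$. If $\kappa_3=0$, then $\kappa_4<0$ for small $e_0$, since $\bar p$ approaches a two-point law, for which $\kappa_4=\kappa_3^2-2$. The choice $b=2\alpha-1$ gives $k_4=\pi(6\pi-2)\delta^4<0$, and again $\ell>0$. Since every local maximum is a fixed point by (2), the theorem follows. ∎

### 3.2. Orbits on which a weight becomes small

Keep the hypotheses of Theorem 1, and decrease $e_0$ so that Lemma 3 applies. Constants may now depend on $\Theta^*$ and $d$.

The entropy inequality gives $E_Q|X|^2\le C(1+\mathrm{KL}(Q\|p))$ for every density $Q$. Since $Q_j\le p/\alpha_j'$, every value of $M$ satisfies
$$E_{\phi_j}|X|^2\le C\log(2/\alpha_j),\qquad \Sigma_j\succeq c\alpha_j^2I.\tag{6}$$
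The second bound holds because the one-dimensional marginals of $p$ have bounded densities. Thus compactness can be lost only when a weight tends to zero.

For an iterate, write $g=\alpha\phi$ for the lighter component and $B$ for the other. Let $L=\log(g/B)$, $h=g/q$ and $Q=hp/\alpha'$. Primes on these quantities refer to the next iterate. Let $(m,v)$ be the mean and variance of $x$ under $\phi$, and let $\tau\ge1/v$ be the $xx$ entry of its precision matrix. *Standard coordinates* are affine coordinates $(\tilde x,z)$ in which $\phi$ is standard normal and $x=m+\sqrt v\,\tilde x$.

The densities $g+B$ and $\gamma$ have the same moments up to order two. Hence the coefficients of the quadratic $\log(B/\gamma)$ are $O(\alpha E_\phi(1+|X|^2))$. By (6), as $\alpha\to0$,
$$\gamma/B\to1\ \text{ in every }L^r(\phi),\ r<\infty,\qquad \|L\|:=\|L\|_{L^2(\phi)}\le C\log(1/\alpha).\tag{7}$$
The convergence is also locally uniform in standard coordinates.

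Define $F_0(L)=e^L/(1+e^L)$ and $F_{i+1}(L)=\int_{-\infty}^LF_i$. Thus $F_1(L)=\log(1+e^L)$ and $F_0<F_1<F_2<e^L$. We will use the identity
$$\frac1\alpha\int F_i(L)\,\Phi=E_\phi\Big[e^{-L}F_i(L)\,\frac\gamma B\,\frac\Phi\gamma\Big].\tag{8}$$
The factor $e^{-L}F_i(L)$ tends to $1$ as $L\to-\infty$ and to $0$ as $L\to+\infty$. Put
$$\lambda=\frac{\alpha'}\alpha,\qquad \Gamma=\frac1\alpha\int F_1(L)p,\qquad K=\mathrm{KL}(\phi'\|\phi),\qquad s=E_Qh,$$
$$\mathcal E=-\frac\ell\alpha,\qquad \eta=\frac1\alpha\int\Big(\gamma\log\frac\gamma B-\gamma+B\Big).$$
Then
$$\mathcal E=1+\eta-\Gamma,\qquad\lambda\le\Gamma\le E_\phi\rho+o(1),\qquad0\le\eta\le C\alpha\log^2(1/\alpha).\tag{9}$$
The last bound holds because $\alpha\eta$ is of second order in the coefficients of $\log(B/\gamma)$. With $D=\mathrm{KL}(Q\|p)$, the same reasoning and Jensen's inequality give
$$\eta'\le C\alpha'(1+D)^2,\qquad s\ge\alpha'e^{D}.\tag{10}$$

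The ascent inequality (2) loses its force as $\alpha\to0$. The next lemma replaces it by an inequality for the likelihood *per unit of weight*.

**Lemma 4.** *If $\alpha$ is small enough and $\ell\le0$, then*
$$\mathcal E-\mathcal E'\ge\min(\lambda,1)K+(1-\lambda)_+\big(\tfrac12\lambda s-\eta'\big).\tag{11}$$
*If also $\lambda\le1$, then $\Gamma'\ge(1-\sqrt\alpha)\Gamma$.*

**Proof.** If $\lambda\ge1$, (2) gives $\ell'/\alpha'\ge\ell/\alpha'+K\ge\ell/\alpha+K$.

Let $\lambda\le1$, and let $H$ be the binary entropy. We use the variational form of the E-step [20]: $F_1(L)=\max_{0\le u\le1}(uL+H(u))$, attained at $u=h$. Since $-(1-u)\log(1-u)$ has second derivative at most $-1$,
$$H(\lambda h)\ge\lambda H(h)-\lambda h\log\lambda+\tfrac12\lambda(1-\lambda)h^2 .$$
Test $F_1(L')$ with $u=\lambda h$ and integrate against $p$. By (1),
$$\int h(L'-L)p=\alpha'\big(\log\lambda+K-E_{\phi'}\log(B'/B)\big).$$
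The terms containing $\log\lambda$ cancel, leaving
$$\Gamma'\ge\Gamma+\lambda K+\tfrac12\lambda(1-\lambda)s-\lambda E_{\phi'}\log(B'/B).\tag{12}$$
Moment matching and $\int B'\log(B'/B)\ge\int(B'-B)$ give
$$\alpha'E_{\phi'}\log(B'/B)=\int(\gamma-B')\log(B'/B)\le\alpha\eta-\alpha'\eta'.$$
Together with (9) and (12), this proves (11).

By Jensen's inequality and (6), $\log\lambda\ge E_\phi\log(p/q)\ge-C\log(1/\alpha)$. Applying (6) to $\phi'$ now gives
$$|E_{\phi'}\log(B'/B)|\le C\alpha\log^2(1/\alpha)\le\sqrt\alpha .$$
As $\lambda\le\Gamma$, (12) proves the second assertion. ∎

**Lemma 5.** *Along a sequence of iterates, suppose $\alpha\to0$, $\lambda\ge c$ and $K\to0$. Then $\tau'\le\tau+C$. If also $(m,v)\to(m_0,0)$ and $L\to-\infty$ in $\phi$-probability, then*
$$2\tau K\ge\big((\log\rho)'(m_0)\big)^2-o(1),\qquad \tau'\le\tau-(\log\rho)''(m_0)+o(1).\tag{13}$$

**Proof.** Since $K\to0$, we have $\tau'/\tau\to1$, so only large $\tau$ needs attention. Let $\zeta=-\partial_xL$ and $\theta=\partial_x\zeta=\tau-1+o(1)$. For any affine $l(y)$, integration by parts in $x$ gives
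$$E_Q[\zeta l]=\frac1{\alpha'}\int F_1(L)\,l\,\partial_xp,\qquad E_Q\zeta^2=\theta\,\frac\Gamma\lambda+\frac1{\alpha'}\int F_2(L)\,\partial_x^2p .\tag{14}$$

The functions $\partial_xp/\gamma$ and $\partial_x^2p/\gamma$ are bounded. By (7), (8) and $K\to0$, both integral terms in (14) are bounded, uniformly over $E_Ql^2=1$. The residual variance of $\zeta$ after linear regression on $(1,y)$ under $Q$ is $\theta^2/\tau'$. As $\Gamma\ge\lambda$, we get $\theta^2/\tau'\ge\theta-C$, and so $\tau'\le\tau+C$.

Under the additional hypotheses, $\lambda\to\rho(m_0)$. The two integral terms are then
$$(\bar p'/\bar p)(m_0)\,E_Ql+o(1)\qquad\text{and}\qquad(\bar p''/\bar p)(m_0)+o(1).$$
Hence $\theta^2/\tau'\ge\theta+(\log\bar p)''(m_0)+o(1)$, with $\theta\to\infty$. This gives the second inequality in (13).

Finally, the affine function $\zeta_0=-\partial_x\log\phi=\zeta-\partial_x\log B$ has mean $0$ and variance $\tau$ under $\phi$, while $E_{\phi'}\zeta_0\to(\log\rho)'(m_0)$. The formula for the divergence between Gaussians gives $K\ge(E_{\phi'}\zeta_0)^2/(2\tau)$. ∎

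Let $\mathcal S$ be the manifold of parameters for which $q$ has mean $0$ and covariance $I$. It contains the range of $M$.

**Definition 4.** A sequence in $\mathcal S$ is *flat* if every subsequence has a further subsequence of one of two kinds:

1. It converges to a merged point.
2. It has $\alpha\to0$, $E_\phi|X|^2=O(\log(1/\alpha))$, $(m,v)\to(0,1)$, and $L\to-\infty$ in $\phi$-probability.

**Lemma 6.** *An EM orbit that does not converge to $\Theta^*$ satisfies $\ell_t\uparrow0$ and is flat.*

**Proof.** A subsequence with weights bounded below has a limit point by (6). This point is fixed by (2). It is not $\Theta^*$, which is attracting, so it is merged by Theorem 1. Along a subsequence with $\alpha\to0$, (9) gives $\ell\to0$. In either case, monotonicity yields $\ell_t\uparrow0$. By (2), also $\alpha_{t+1}-\alpha_t\to0$.

*Step 1: $\mathcal E_t$ converges.* Fix $b>0$. At late times with $\mathcal E_t\ge b$, the weight is small. Then (9) and (11) give $\lambda_t\le1-b/2$ and $\mathcal E_{t+1}\le\mathcal E_t+\sqrt{\alpha_t}$. The total increase of $\mathcal E$ over a late run of such times is therefore $o(1)$. So is the increase at the step entering the run, again by (11). Thus $\liminf\mathcal E_t<b$ implies $\limsup\mathcal E_t\le b$. Hence $\mathcal E_t\to\mathcal E_\infty\in[0,1]$.

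*Step 2: limits of nearly stationary states.* Consider times with $\alpha\to0$, $\lambda\ge c$ and $K\to0$. The pair $(m,v)$ is bounded by (9), because $E_{N(m,v)}\rho\to0$ as $|m|+v\to\infty$. Pass to a subsequence on which $(m,v,\lambda)\to(m_0,v_0,\lambda_0)$.

We may also assume that, in standard coordinates, either $L$ converges, or $\|L\|\to\infty$ and $L/\|L\|\to L_0$. In the latter case $L_0\in\mathcal Q$ is nonzero. It is convex, because $L+(\tilde x^2+|z|^2)/2$ is convex. With $\mathcal C=\{L_0<0\}$, passing to the limit in (1) gives
$$E_\gamma\big[\rho(m_0+\sqrt{v_0}\,\tilde x)\,1_{\mathcal C}\,k\big]=\lambda_0E_\gamma k\qquad(k\in\mathcal Q).\tag{15}$$

*Step 3: $\mathcal E_\infty=0$.* Suppose not. Then $\lambda_t\le1-c$ eventually, so $\alpha_t$ decays geometrically. Lemma 4 gives $\Gamma_t\ge c$. By (8), this implies $\lambda_t\ge c$: large values of $L$ contribute little to $\Gamma$, and elsewhere $F_1\le CF_0$. Consequently $\log(1/\alpha_t)\le Ct$, and (11) yields
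$$\sum_t(K_t+s_t)<\infty .\tag{16}$$
Lemma 5 now gives $\tau_{t+1}\le\tau_t+C$, so $\tau_t\le Ct$.

We claim that, for some $c>0$, every late time satisfies
$$K_t+s_t\ge c/t\qquad\text{or}\qquad\tau_{t+1}\le\tau_t-c.\tag{17}$$
Otherwise choose times with $t(K_t+s_t)\to0$ and $\liminf(\tau_{t+1}-\tau_t)\ge0$, and apply Step 2. Note that
$$\lambda s=E_\phi[\rho\,(\gamma/B)\,h(1-h)].$$

If $L$ converges, then $s\ge c$, which is excluded. If $L_0$ takes both signs, integration along parallel segments shows that $\{|L|\le1\}$ has measure at least $c/\|L\|$ in a fixed ball. Then $s\ge c/t$ by (7), which is also excluded. Since $\lambda_0>0$, the only remaining possibility is $L_0<0$ almost everywhere.

As $\lambda_0<1$, Lemma 3(b) and (15) force $v_0=0$, and then $\rho(m_0)=\lambda_0<1$. If $\rho'(m_0)\ne0$, (13) gives $K_t\ge c/t$. If $\rho'(m_0)=0$, Lemma 3(a) gives $\rho''(m_0)>0$, and (13) gives $\tau_{t+1}\le\tau_t-c$. Both contradict the choice of times, so (17) holds.

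Since $\tau_t>0$ and its increments are bounded above, the first alternative in (17) holds on a set of times of positive lower density. This contradicts (16).

*Step 4: flatness.* By (2) and $\ell'\le0$,
$$\mathcal E\ge\lambda K+\lambda\log\lambda+1-\lambda.$$
Along any subsequence with $\alpha\to0$, we therefore have $\lambda\to1$, $K\to0$ and $\Gamma\to1$. Apply Step 2. Since $\Gamma-\lambda\to0$ and $F_1>F_0$, the polynomial $L$ cannot converge. Hence (15) holds with $\lambda_0=1$.

If $v_0=0$, take $k=1$ and $k=L_0$. We get $E_\gamma[L_0\mid L_0<0]=E_\gamma L_0$. So $\mathcal C$ has full measure and $\rho(m_0)=1$.

If $v_0>0$, take $k=\Delta_zL_0-z\cdot\nabla_zL_0$, which has mean zero. On each slice $\mathcal C_{\tilde x}$, the divergence theorem gives
$$\int_{\mathcal C_{\tilde x}}k\,\gamma(z)\,dz=\int_{\partial\mathcal C_{\tilde x}}|\nabla_zL_0|\,\gamma\,dS .$$
This is positive unless the slice has measure zero or full measure. Hence, up to a null set, the convex set $\mathcal C$ is an interval times $\mathbb R^{d-1}$. Lemma 3(b) shows that $\mathcal C$ has full measure and $(m_0,v_0)=(0,1)$.

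In both cases $L\to-\infty$ in probability. The accumulation points of the whole sequence $(m_t,v_t)$ lie in the finite set
$$\{(0,1)\}\cup\{(m,0):\rho(m)=1\}.$$
Its increments tend to zero, so it converges.

Suppose the limit is $(m_0,0)$. Then $\alpha_t\to0$, and $\rho'(m_0)\ne0$ by Lemma 3(a). Lemma 5 gives $K_t\ge c/t$. Also $D_t\to\infty$, because the $x$-variance of $Q$ tends to zero. By (10), the last term in (11) is eventually nonnegative. Thus $\mathcal E_t-\mathcal E_{t+1}\ge c/t$, contradicting $\mathcal E_t\ge0$. The limit is therefore $(0,1)$. ∎

### 3.3. Correct convergence from almost every initial value

**Theorem 2.** *There is $e_0=e_0(\alpha_0,\beta)>0$, independent of $d$, such that the following holds whenever $\Theta^*$ is aligned, satisfies (C1) and (C2), and has $e(\Theta^*)\le e_0$.*

(a) *Every population EM orbit either converges to $\Theta^*$ or has $\ell_t\uparrow0$. In particular, it converges to $\Theta^*$ once it fits better than the best single Gaussian.*

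(b) *If the mixture is skewed, population EM converges to $\Theta^*$ from Lebesgue-almost every initial value. For each such initial value, almost surely, sample EM converges for all large $N$ to a point $\Theta^N$, and $\Theta^N\to\Theta^*$.*

**Proof.** Part (a) is contained in Lemma 6. By Lemma 1(d), it remains to show that the initial values of flat orbits form a null set.

For $f\in\mathcal Q$, let $Jf$ be the orthogonal projection of $\rho f$ onto $\mathcal Q$ in $L^2(\gamma)$. This operator is symmetric and nonnegative. On the span of $x$ and $(x^2-1)/\sqrt2$ it has matrix
$$\begin{pmatrix}1&\kappa_3/\sqrt2\\ \kappa_3/\sqrt2&1+\kappa_4/2\end{pmatrix},$$
and on the orthogonal complement it is the identity. Since $\kappa_3\ne0$, its largest eigenvalue $\Lambda$ is simple and exceeds one. Let $k_*(x)$ be a corresponding unit eigenfunction. On $\mathcal S$ define
$$\chi(\Theta)=E_{\phi_1}k_*-E_{\phi_2}k_*,\qquad \|f\|=\|f_1\|_{L^2(\phi_1)}+\|f_2\|_{L^2(\phi_2)},$$
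and measure lengths with this norm.

*The derivative along flat sequences.* Tangent vectors to $\mathcal S$ satisfy $\int(g_1f_1+g_2f_2)k=0$ for all $k\in\mathcal Q$. At a merged point, put $F=f_1-f_2$. Then $f_1=\alpha_2F$ and $f_2=-\alpha_1F$, and (3) gives
$$\|f\|=\|F\|_{L^2(\gamma)},\qquad d\chi(f)=\langle k_*,F\rangle,\qquad F'=JF.\tag{18}$$

Along a sequence of the second kind in Definition 4, label the light component 1 and let $\|f\|=1$. The tangency condition shows that $f_2$ has coefficients $O(\alpha\log(1/\alpha))$. Its norms under both components therefore tend to zero. In standard coordinates, (1) and (7) give $\lambda\to1$ and $\phi'\to\gamma$. Equation (3) becomes
$$\lambda E_{\phi'}[f_1'k]=E_\phi\big[\rho\,(\gamma/B)(1-h)^2(f_1-f_2)k\big].$$
Hence (18) holds in standard coordinates with errors $o(1)$, uniformly in $f$. Its first two relations hold in the same way for $f'$.

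Call $\{f:|d\chi(f)|\ge\|f\|/2\}$ the *cone*. By the spectral gap of $J$, far enough along any flat sequence:

**(P)** The cone has nonempty interior, $DM$ maps it into the next cone, and $DM$ multiplies $|d\chi|$ on it by at least $(1+\Lambda)/2$.

*A uniform neighborhood.* Let $\mathcal N_\delta$ be the set of values of $M$ for which
$$|m|+|v-1|+E_\phi\min(1,|\log(q/\gamma)|)\le\delta .$$
By (6) and (7), a sequence of values of $M$ is flat exactly when it eventually lies in every $\mathcal N_\delta$.

A sequence at distance $o(1)$ from a flat sequence is also flat. Indeed, the norm $\|d\log g\|_{L^2(\phi)}$ is invariant under affine maps and under rescaling of $g$. Thus the log-ratio of the two light components has coefficients tending to zero in standard coordinates.

Consequently there is $\delta_1>0$ such that (P) holds within distance $\delta_1$ of $\mathcal N_{\delta_1}$. Choose $\delta\le\delta_1$ so that $|\chi|\le\delta_1/4$ on $\mathcal N_\delta$. Let $W$ be the Borel set of points whose entire orbit lies in $\mathcal N_\delta$.

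*The set $W$ is null.* Suppose a regular $C^1$ curve tangent to the cones joins two points of $W$. Then $\chi$ is strictly monotone along it. Its length is at most twice the change of $\chi$, and so at most $\delta_1$. Hence (P) holds along the curve, and its image under $M$ is another curve of the same kind. Under iteration the change of $\chi$ grows geometrically, although it cannot exceed $\delta_1/2$. This is a contradiction.

Near any point of $W$, choose a chart and a direction in the interior of the cone. Each short segment in that direction meets $W$ at most once. By Fubini's theorem, $W$ is null in $\mathcal S$.

Finally, $f\mapsto f_1-f_2$ maps the tangent space of the full parameter space onto $\mathcal Q$, and it maps each tangent space of $\mathcal S$ bijectively onto $\mathcal Q$. By (3), every $M^t$, $t\ge1$, is a submersion into $\mathcal S$. Thus $\bigcup_{t\ge1}M^{-t}(W)$ is null. By Lemma 6, it contains every initial value from which EM fails to converge to $\Theta^*$. ∎

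## 4. A counterexample with arbitrarily small overlap

We now show that alignment cannot simply be dropped. Let $e_1,\dots,e_d$ be the coordinate vectors.

**Theorem 3.** *There is $\varepsilon_0>0$ with the following property. Let $d\ge3$ and $0<\varepsilon<\varepsilon_0$, and let*
$$p=\tfrac12N(Re_1,\,I+\varepsilon e_2e_2^T)+\tfrac12N(-Re_1,\,I+\varepsilon e_3e_3^T).$$
*For all sufficiently large $R$, $M$ has a stable fixed point $\bar\Theta$ at which each fitted component receives exactly half of each true component, and*
$$\ell(\Theta^*)-\ell(\bar\Theta)\ge\log R-O(1).$$
*A stable fixed point with this likelihood gap persists when the true weights and covariances vary in a neighborhood independent of $R$.*

**Proof.** *Step 1: a fixed point at zero overlap.* For small $a>0$ and a standard normal $Z$, put
$$\omega=E\,\mathrm{sech}^2(aZ),\qquad\mu=E[Z\tanh(aZ)]=a\omega,$$
$$r=1-\omega-\mu^2,\qquad n=\omega-r .$$
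Since $r=\min_cE(\tanh(aZ)-cZ)^2$, we have $0<r=O(a^6)$. Also $n=1-a^2+O(a^4)$, so we can choose $a$ with $1/n=1+\varepsilon$.

After rescaling, in coordinates $(x,y_1,y_2,z)$ and with $\sigma=1/R$, the data have law
$$\tfrac12N\big(e_1,\mathrm{diag}(\sigma^2,1,n,I)\big)+\tfrac12N\big(-e_1,\mathrm{diag}(\sigma^2,n,1,I)\big).$$
First let $\sigma=0$. Equations (1) and (3) remain meaningful for this singular law. Define $\bar\Theta$ by equal weights and components under which
$$x\sim N(0,1),\qquad y\mid x\sim N\Big(\pm\mu\Big(\frac{1+x}2,\frac{1-x}2\Big),\ \omega I_2\Big),$$
with $z$ independent and standard normal.

Then $T=h_1-h_2$ equals $\tanh(ay_1)$ on $x=1$ and $\tanh(ay_2)$ on $x=-1$. Under $Q_{1,2}=(1\pm T)p$, the two values of $x$ are equally likely, and the conditional means of $y$ are those displayed. The residual covariance of $y$ is $\frac12(1+n-\mu^2)I_2=\omega I_2$. So $\bar\Theta$ is a fixed point.

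*Step 2: reduction of $\mathcal H$ to two planes.* Expand $f_j$ in Hermite polynomials of $z$. The form $\mathcal H$ splits accordingly. A nonconstant Hermite polynomial has coefficients $l_j$ that are affine in $(x,y)$. By (1), its contribution is $\int(h_1l_1+h_2l_2)^2p$. This is positive unless $l_1=l_2=0$, because $h_1/h_2$ is not rational on either plane. We may therefore take $d=3$.

Express $f_j$ in terms of $x$ and the residual $y-E_{\phi_j}[y\mid x]$. Write $f_j=c_j(x^2-1)+\tilde f_j$, where $\tilde f_j$ is affine in $x$ for a fixed residual. The first term vanishes on the support of $p$ and is orthogonal to the second under $\phi_j$. Moreover, $E_{\phi_j}\tilde f_j^2$ is unchanged when $x$ is replaced by a random sign. Hence
$$\mathcal H=c_1^2+c_2^2+\tfrac12(\mathcal H_++\mathcal H_-),$$
where $\mathcal H_\pm$ depends on the restrictions to $x=\pm1$. Writing these restrictions as $f_{1,2}=F\pm G$, we find
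$$\mathcal H_+=E_{q_+}(F+TG)^2+\mathcal D\big[(1-T^2)G^2\big].\tag{19}$$
Here $\mathcal D=E_{q_+}-E_{p_+}$, with
$$p_+=N(0,\mathrm{diag}(1,n)),\qquad q_+=\tfrac12N((\mu,0),\omega I_2)+\tfrac12N((-\mu,0),\omega I_2).$$
The formula for $\mathcal H_-$ exchanges $y_1$ and $y_2$. The planes are coupled by one fact: *the homogeneous quadratic parts of $F$ and of $G$ are the same on both*.

The second moments of $q_+$ and $p_+$ differ by $O(r)$, and their densities agree to first order in $a^2$. Thus
$$\mathcal D[1]=0,\qquad\mathcal D[y_iy_j]=O(a^6),\qquad\mathcal D[\Phi]=O(a^4)\tag{20}$$
uniformly over functions $\Phi$ bounded by a fixed polynomial.

*Step 3: positivity.* Parity in $y_1$ and $y_2$ splits (19) into the three blocks below. In the first two, we bound the first term of (19) from below by integrating over the unit square and using
$$T=ay_1-a^3y_1^3/3+O(a^5).$$
We bound the second term by (20).

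(i) Let $F=u_++A_1y_1^2+A_2y_2^2$ and $G=b_+y_1/a$. Then $TG=b_+y_1^2+O(a^2|b_+|)$ on the square, and
$$\mathcal H_+\ge c\big(u_+^2+(A_1+b_+)^2+A_2^2\big)-Ca^4b_+^2 .$$
Likewise,
$$\mathcal H_-\ge c\big(u_-^2+A_1^2+(A_2+b_-)^2\big)-Ca^4b_-^2 .$$
The sum is positive definite for small $a$.

(ii) Let $F$ be homogeneous linear and $G=3b_+/a^3+y^TAy/a$, with $A$ symmetric. Put $l_+=F+3b_+y_1/a^2$. On the square,
$$F+TG=l_++y_1(y^TAy-b_+y_1^2)+O\big(a^2(|b_+|+|A|)\big).$$
By (20), $\mathcal D[T^2]=O(a^8)$ and $\mathcal D[(1-T^2)y_iy_j]=O(a^6)$. Therefore
$$\mathcal H_+\ge c\big(|l_+|^2+|A-\mathrm{diag}(b_+,0)|^2\big)-Ca^2(b_+^2+|A|^2).$$
The bound for $\mathcal H_-$ contains $|A-\mathrm{diag}(0,b_-)|^2$. These two squared distances vanish together only when $A=0$ and $b_+=b_-=0$. The sum is again positive definite for small $a$.

(iii) Let $F=uy_1y_2$ and $G=by_2$. Direct calculation gives
$$\mathcal H_+=\omega\big[(1-r)u^2+2\mu ub+(\mu^2+2r)b^2\big].$$
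The determinant of the bracket is $r(2-2r-\mu^2)>0$. The same holds for $\mathcal H_-$.

Hence $\bar\Theta$ is stable at $\sigma=0$.

*Step 4: positive overlap.* Near $\bar\Theta$, the map $M$ is jointly $C^1$ in $\Theta$, $\sigma$, the true weights and the original covariance matrices. This follows by writing $x=\pm1+\sigma Z_1$, with $Z_1$ the first noise coordinate, and differentiating under the expectation. The implicit function theorem gives a unique nearby fixed point for small $\sigma$ and small perturbations. It remains stable by Lemma 1(c).

For the unperturbed weights and covariances, uniqueness makes this point invariant under $y\mapsto-y$ combined with exchange of the fitted labels. Each true component is invariant under $y\mapsto-y$, so it is divided equally. Finally, the rescaled fitted densities are uniformly bounded, while $\int p\log p\ge\log R-O(1)$. This gives the likelihood gap. ∎

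The mixtures of Theorem 3 satisfy the conditions of [5], and their overlap tends to zero as $R\to\infty$. The perturbations allowed include unequal weights. By Lemma 1(d), sample EM is also trapped for large $N$ when started at any given point of the open basin of $\bar\Theta$.

## 5. Conclusions

For two Gaussians with comparable covariances and weights bounded below, small overlap gives a global guarantee for unconstrained EM when the mixture is aligned. There is then no spurious local maximum, and for skewed mixtures almost every initial value leads to the truth. Small overlap alone gives no such guarantee in dimension three or more. In the counterexample, the fitted components use their means to imitate a slight difference between the true covariances, and they miss the large gap between the true means.

Some questions remain. For unskewed mixtures, including equal weights with equal covariances, Theorems 1 and 2(a) apply, but we have not proved that the exceptional initial values form a null set. General covariances in dimension two are not settled. Our arguments also give no numerical value for $e_0$ and no bound on the number of iterations or observations required.
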